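# Completeness of Local Module Replacement for Ground SMODELS Programs, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The module theorem of Oikarinen and Janhunen (2008) makes it sound to optimize a ground SMODELS program by replacing modules with equivalent ones. In this paper, we ask whether such replacements are also *complete*. We work with *flat* modules, that is, normal modules whose atoms have definitions of bounded size; every SMODELS module can be brought into this form. The main result is a *completeness theorem*: one finite set of replacements connects any two modularly equivalent flat modules. Moreover, shortest derivations are polynomially related to shortest extended Frege proofs that some pair of circuits matches the stable models one to one. We then allow positive recursion between modules, and show that counting *traces* gives a compositional and fully abstract semantics. The resulting congruence has no finite complete set of replacements: certain congruent modules with $6k+9$ visible atoms can be connected only by replacing a submodule with more than $k$ visible atoms. For flat modules, finite completeness is regained if stable models are determined by their visible parts, and in general by adding one more replacement and a cancellation rule.

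*KEYWORDS*: answer set programming, module system, modular equivalence, program transformation, finite axiomatization, full abstraction

## 1 Introduction

In *answer set programming* (ASP), ground programs are routinely simplified, normalized, and re-encoded before their stable models are computed. These programs are often too large to be verified as a whole, and so one would like to justify a transformation by looking at a small part at a time.

The module architecture of Oikarinen and Janhunen (2008) supports this. Their *module theorem* computes the stable models of a program from those of its modules, provided that no positive cycle crosses a module boundary. As a consequence, a module can be replaced by a *modularly equivalent* one. This is a soundness result, and it leaves open how much can be achieved by replacements. Is every correct transformation a sequence of small ones, taken from a fixed finite list?

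There are reasons for doubt. Equivalent programs may use unrelated hidden atoms, and their stable models have to be matched one to one. Furthermore, stability is a global property. An unfounded set may be arbitrarily large, and the module theorem cannot divide a strongly connected component. One benchmark of Oikarinen and Janhunen has a component of more than two million rules.

We show that the answer is nevertheless positive for modular equivalence, and that it becomes negative for the congruence that tolerates positive recursion between modules. All results concern ground programs without disjunction. The positive results assume that long rules and definitions have first been split into pieces of bounded size, since no finite list could handle them otherwise.

The plan is as follows. Section 2 discusses earlier work and Section 3 recalls the module system. In Section 4, we present a finite calculus and prove the *completeness theorem* (Theorem 4.6). For programs without input atoms, the calculus has three kinds of steps: adding an unused definition, three-valued reasoning about boundedly many atoms, and deleting a rule $a\leftarrow a,\ldots$ All steps are reversible. The theorem also characterizes the length of derivations up to a polynomial. Its key lemma removes all positive recursion from a program in polynomially many steps of constant size.

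In Section 5, we turn to compositions with positive recursion. We characterize their congruence (Theorem 5.3), prove that replacements with a bounded interface cannot generate it (Theorem 5.5), and identify cancellation as the missing principle (Theorem 5.7). Section 6 concludes, and Appendix A contains the deferred proofs.

## 2 Replacement in logic programming

Compositionality and full abstraction were studied for positive programs by Gaifman and Shapiro (1989), whose composition operator underlies the architecture used here. The module theorem has been extended to disjunctive programs (Janhunen et al. 2009) and to first-order theories (Babb and Lee 2012), in both cases without positive recursion between modules. Moura and Damásio (2014) admit common output atoms. They observe that positive cycles call for additional information in models, and leave this for future work.

Many sound transformations are known. Brass and Dix (1997) use partial evaluation and the deletion of tautologies to eliminate positive body literals, possibly at exponential cost. Eiter et al. (2004) and Lin and Chen (2007) study simplifications that preserve *strong equivalence*, which coincides with equivalence in the three-valued logic of here-and-there (Lifschitz et al. 2001). Wong (2008) gives complete inference rules for the associated consequence relation. Steps that preserve strong equivalence cannot, however, connect programs that merely have the same stable models. Bomanson et al. (2020) extend strong equivalence to programs with hidden atoms, characterize it by a one-to-one matching of models, and use it to verify individual transformations.

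As regards complete calculi, Gu et al. (2022) axiomatize Boolean satisfiability and the equivalence of *definite* programs. Järvisalo and Oikarinen (2008) relate extended ASP tableaux to extended resolution. Their system produces refutations, and its rules refer to unfounded sets of unbounded size. For acyclic Boolean circuits, Jain and Jin (2022) and Krajíček (2026) turn extended Frege proofs of equivalence into chains of small changes. Lemma 4.8 below adapts this idea to programs. We know of no earlier finite set of bounded replacements that is complete for weak, visible, or modular equivalence under the stable model semantics.

## 3 Preliminaries

### 3.1 SMODELS program modules

We follow Oikarinen and Janhunen (2008). A *module* is a tuple $\mathbb P=\langle R,I,O,H\rangle$. Here $I$, $O$, and $H$ are disjoint finite sets of input, output, and hidden atoms, and $R$ is a finite set of basic, choice, and weight rules over these atoms with no input atom in a head. The atoms of $I\cup O$ are *visible*, and $(I,O)$ is the *interface*. We identify modules that differ only in the names of hidden atoms.

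A module is *normal* if it has only basic rules $a\leftarrow B,{\sim}C$. The *definition* of an atom is the set of rules with that head. A normal module is *flat* if every definition has at most two rules, each with at most two body literals.

The reduct $R^M$ is the positive program obtained as follows. If $C\cap M=\emptyset$, a basic rule $a\leftarrow B,{\sim}C$ contributes $a\leftarrow B$, and a choice rule $\{A\}\leftarrow B,{\sim}C$ contributes $a\leftarrow B$ for each $a\in A\cap M$. A weight rule loses its negative literals, and its bound is lowered by the weights of those that hold in $M$. Reading sets of atoms as facts, $M$ is a *stable model*, written $M\in\mathrm{SM}(\mathbb P)$, if it equals the least model $\mathrm{LM}(R^M\cup(M\cap I))$.

If $O_1\cap O_2=\emptyset$ and neither module contains a hidden atom of the other, the *composition* is
$$\mathbb P_1\oplus\mathbb P_2=\langle R_1\cup R_2,\ (I_1\setminus O_2)\cup(I_2\setminus O_1),\ O_1\cup O_2,\ H_1\cup H_2\rangle .$$
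It is a *join*, written $\mathbb P_1\sqcup\mathbb P_2$, if no strongly connected component of the positive dependency graph meets both $O_1$ and $O_2$. Interpretations of the two modules are *compatible* if they agree on common atoms. The operator $\mathrm{hide}_A$ makes a set $A$ of output atoms hidden.

Modules with the same interface are *modularly equivalent*, $\mathbb P\equiv_m\mathbb Q$, if some bijection between their stable models preserves visible parts. Without input atoms this is *visible equivalence* (Janhunen 2006), and if there are no hidden atoms either, it is ordinary *weak equivalence*. Hiding preserves $\equiv_m$.

**Theorem 3.1** (Congruence; Oikarinen and Janhunen 2008). *If $\mathbb P\equiv_m\mathbb Q$ and both joins are defined, then $\mathbb P\sqcup\mathbb C\equiv_m\mathbb Q\sqcup\mathbb C$.*

### 3.2 Extended Frege proofs

A Frege system is a finite, sound, and implicationally complete set of schematic rules for classical propositional logic. *Extended Frege* (EF) also allows a fresh variable $p$ to be introduced by a line $p\leftrightarrow\alpha$ (Cook and Reckhow 1979). Circuits have gates of bounded fan-in, and each gate is treated as a variable. An EF proof of a statement about circuits is a derivation of it from the defining equivalences of their gates.

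## 4 A finite calculus for modular equivalence

We first give a criterion for a replacement to be safe inside a positive cycle. We then define the calculus, state the completeness theorem, and prove it.

### 4.1 Responses and solutions

**Definition 4.1.** A *response* over $(I,O)$ is a monotone map $f:2^D\to2^O$ with $D\subseteq I$. The response of $M\in\mathrm{SM}(\mathbb P)$ is
$$f_M(X)=\mathrm{LM}(R^M\cup X)\cap O\qquad(X\subseteq M\cap I).$$
We write $\mathrm{Resp}(\mathbb P)$ for the multiset of these responses, and $\mathbb P\equiv_r\mathbb Q$ if the two modules have the same interface and the same multiset.

A response tells which inputs are needed to derive which outputs. It determines the visible part of $M$, so $\equiv_r$ implies $\equiv_m$.

**Lemma 4.2.** *Let $\mathbb P_1\oplus\mathbb P_2$ have interface $(I,O)$. Each of its stable models is a union $M=M_1\cup M_2$ of compatible $M_i\in\mathrm{SM}(\mathbb P_i)$. For any such compatible pair and $X\subseteq M\cap I$, let $g(X)$ be the least fixpoint of*
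$$\Gamma_X(Z)=f_{M_1}((X\cup Z)\cap I_1)\cup f_{M_2}((X\cup Z)\cap I_2)\qquad(Z\subseteq M\cap O).$$
*Then $M$ is stable if and only if $g(M\cap I)=M\cap O$, and in that case $f_M=g$.*

The proof is given in Appendix A. It follows that $\equiv_r$ is preserved by $\oplus$. It is also preserved by hiding, which only projects the values of responses.

Every SMODELS module is $\equiv_r$ to a flat one. As in the translation of Oikarinen and Janhunen (2008), replace a choice rule by the rules $a\leftarrow B,{\sim}C,{\sim}\bar a$ and $\bar a\leftarrow{\sim}a$ for $a\in A$. Replace a weight rule by one basic rule for each set of its literals that reaches the bound. Then split long bodies and definitions by naming their parts with new hidden atoms. At each stage the stable models correspond one to one, and for every set of input facts the least models of the corresponding reducts agree on the old atoms.

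For normal modules there is a convenient test for $\equiv_r$. Let atoms take values in $\{0,\frac12,1\}$. Read $\wedge$ as minimum and $\vee$ as maximum, and let ${\sim}a$ be $1$ if $a=0$ and $0$ otherwise. We write a definition as $a:=t$, where $t$ is the disjunction of the rule bodies. Conversely, any expression built from literals, $0$, and $1$ by $\wedge$ and $\vee$ is multiplied out into rules. A *solution* is a valuation that satisfies $a=t$ for the definition of every non-input atom $a$.

**Lemma 4.3.** *Normal modules with the same input, output, and hidden atoms and the same solutions are $\equiv_r$.*

*Proof.* Represent a valuation by the pair $(N,M)$, where $N$ is the set of atoms with value $1$ and $M$ the set of atoms with nonzero value. Let $T_M$ be the immediate consequence operator of $R^M$. Then $(N,M)$ is a solution if and only if $T_M(M)=M\setminus I$ and $T_M(N)=N\setminus I$. In particular, $(M,M)$ is a solution whenever $M$ is stable. If $(M,M)$ is a solution and $X\subseteq M\cap I$, then $\mathrm{LM}(R^M\cup X)$ is the least $N$ such that $N\cap I=X$ and $(N,M)$ is a solution. Hence the solutions determine the stable models and their responses. □

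### 4.2 Replacing modules

**Definition 4.4.** A *replacement* is a pair $(\mathbb S,\mathbb S')$ of modules with the same interface. Its *width* is the number of visible atoms. It licenses a *step*, in either direction, between $\mathrm{hide}_A(\mathbb S\oplus\mathbb C)$ and $\mathrm{hide}_A(\mathbb S'\oplus\mathbb C)$ whenever both are defined. A *derivation* is a sequence of steps.

Given a constant $c$, the calculus consists of the following replacements between normal modules with at most $c$ atoms.

- **(dead)** $\mathbb S$ has only input atoms and no rules. $\mathbb S'$ adds one hidden atom, whose definition may be empty and has only input atoms in its bodies.
- **(eq)** $\mathbb S$ and $\mathbb S'$ have the same atoms and the same solutions.
- **(loop)** $\mathbb S'$ results from $\mathbb S$ by deleting a rule whose head occurs positively in its body.
- **(input)** The input is $i$ and the outputs are $a,b$. The rules of $\mathbb S$ are $a\leftarrow i$ and $b\leftarrow{\sim}i$, and those of $\mathbb S'$ are $a\leftarrow{\sim}b$ and $b\leftarrow{\sim}i$. This replacement may be used only if $i$ is an input atom of the *whole* module.

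Up to renaming, this is a finite set. The first three kinds satisfy $\mathbb S\equiv_r\mathbb S'$, so by Lemma 4.2 their steps preserve responses in every context. For (input) we have $\mathbb S\equiv_m\mathbb S'$, and the restriction ensures that neither $a$ nor $b$ lies on a positive cycle. Theorem 3.1 therefore applies, and all steps preserve $\equiv_m$.

**Example 4.5.** The program $\{a\leftarrow b.\ \ b\leftarrow a.\}$ has the same solutions as $\{a\leftarrow a.\ \ b\leftarrow a.\}$. By (loop) we obtain $\{b\leftarrow a.\}$, and by (eq) the empty program. On the other hand, for an input $b$, (eq) does not identify $a:=b\vee{\sim}b$ with $a:=1$, since they differ at $b=\frac12$. Indeed, the context $b\leftarrow a$ distinguishes them. ■

To measure derivations, we need a circuit that recognizes stable models. Let the non-input atoms of a normal module $\mathbb P$ be $x_1,\ldots,x_n$, with definitions $x_j:=G_j(x)$. In the notation $G_j(z)$, only *positive* occurrences of each $x_l$ are replaced by $z_l$; negative literals and input atoms are left alone. Define Boolean circuits by
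$$y^0_j=0,\qquad y^{t+1}_j=G_j(y^t),\qquad \mathrm{Stab}_{\mathbb P}=\bigwedge_j\,(x_j\leftrightarrow y^n_j).$$
The vector $y^n$ is the least model of the reduct, so $\mathrm{Stab}_{\mathbb P}$ holds exactly for the stable models.

Let $\mathbb P$ and $\mathbb Q$ have the same interface, with visible atoms $v$ and disjoint hidden atoms $h$ and $h'$. A *certificate* consists of circuits $\varphi,\psi$ and an EF proof of
$$\bigl(\mathrm{Stab}_{\mathbb P}(v,h)\wedge h'=\varphi(v,h)\bigr)\ \leftrightarrow\ \bigl(\mathrm{Stab}_{\mathbb Q}(v,h')\wedge h=\psi(v,h')\bigr).\tag{1}$$
Formula (1) says that $\varphi$ and $\psi$ induce mutually inverse bijections between the stable models. Thus a certificate exists if and only if $\mathbb P\equiv_m\mathbb Q$.

**Theorem 4.6** (Completeness theorem). *There is a constant $c$ such that the following hold for all flat modules $\mathbb P$ and $\mathbb Q$ with the same interface and total size $N$.*

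1. *$\mathbb P\equiv_m\mathbb Q$ if and only if the calculus derives $\mathbb Q$ from $\mathbb P$.*
2. *A certificate of size $s$ yields a derivation with $(s+N)^{O(1)}$ steps.*
3. *A derivation with $\ell$ steps yields a certificate of size $(\ell+N)^{O(1)}$.*

**Corollary 4.7.** *Two flat programs without input atoms are visibly equivalent if and only if they are connected by* (dead), (eq), *and* (loop).

In particular, the flattenings of any two weakly equivalent SMODELS programs over the same atoms are connected by replacements that are valid in every SMODELS context.

### 4.3 Proving the completeness theorem

Each (eq) step below changes boundedly many definitions and is justified by boundedly many others. The submodule $\mathbb S$ consists of all these definitions, and the remaining atoms that they mention are its inputs. Every definition that we create has bounded size. Hence one constant $c$ suffices; we make no attempt to minimize it.

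We begin by building classical logic into programs. An atom is *true* in a valuation if its value is nonzero. Let $\beta$ be a Boolean function of at most five atoms. We use three devices, each with its own auxiliary hidden atoms.

- A *gate* $g$ for $\beta$ has an auxiliary atom $\bar a:={\sim}a$ for each argument $a$. It is defined by a disjunctive normal form of $\beta$, in which $a$ is written ${\sim}\bar a$ and $\neg a$ is written ${\sim}a$. In every solution, $g$ has the value $0$ or $1$ that $\beta$ gives to the truth values of the arguments.
- A *guess* $g$ is defined by $g:={\sim}\bar g$ and $\bar g:={\sim}g$. The solutions give $g$ either value $0$ or $1$.
- An *assertion* of $\beta$ consists of a gate $b$ for $\beta$ and an atom $e:={\sim}e\wedge{\sim}b$. The solutions are those with $b=1$ and $e=0$.

Each of the following moves takes boundedly many steps.

(a) An unused hidden gate can be added or deleted by (dead).

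(b) An assertion can be added or deleted if its condition holds in all solutions of boundedly many other definitions. To add it, add $b$ and $e:=0$ by (dead), and change the definition of $e$ by (eq).

(c) If $a:=g$ for a gate $g$, then $a$ can be turned into a guess with an assertion of $a\leftrightarrow g$. Add $\bar a:={\sim}a$, a gate for $a\leftrightarrow g$, and $e:=0$. Then change the definitions of $a$ and $e$ in one (eq) step.

For a circuit $\Phi$ over the atoms of a module, let $\mathrm{Test}(\Phi)$ be the module in which the non-input atoms among these are guesses, $\Phi$ is built from additional hidden gates, and its output is asserted. The next two lemmas are proved in Appendix A.

**Lemma 4.8.** *Suppose that a condition $\beta$ has an EF derivation of size $s$ from the defining equivalences of gates in a module and from conditions asserted in it. Then $O(s)$ steps of* (dead) *and* (eq) *add an assertion of $\beta$ and leave the module otherwise unchanged.*

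Since steps are reversible, the lemma also deletes assertions that follow from the remaining ones.

**Lemma 4.9.** *The statements $y^t_j\to y^{t+1}_j$ for $t<n$, and $y^n_j\leftrightarrow G_j(y^n)$, have EF proofs of polynomial size.*

The main difficulty is positive recursion. The usual argument that derivable atoms lie within $y^n$ is a simultaneous induction over all atoms, which no single step can perform. The idea is to make every atom outside $y^n$ depend on one new atom $u$. All the cycles in question then pass through $u$, where they can be cut one at a time.

**Lemma 4.10** (Removal of positive recursion). *Every flat module $\mathbb P$ derives $\mathrm{Test}(\mathrm{Stab}_{\mathbb P})$ in polynomially many steps.*

*Proof.* *Preparation.* For each input atom $i$, add $\hat\imath:=i$ and $\bar\imath:={\sim}i$. By (eq), replace the positive occurrences of $i$ in each $G_j$ by $\hat\imath$. Apply (input) to obtain $\hat\imath:={\sim}\bar\imath$. Now every literal of $G_j$, other than a positive $x_l$, has value $0$ or $1$ in any solution.

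Add the gates $y_j^t$ for $t\le n$, and assert the statements of Lemma 4.9 by Lemma 4.8. Write $y=y^n$. Each of the relations
$$y_j^{t+1}=G_j(y^t),\qquad y_j^t\le y_j^{t+1},\qquad y_j=G_j(y)$$
now holds in all solutions of boundedly many definitions, none of which is the definition of an $x_l$.

*Stage 1.* Change each definition to $x_j:=y_j^0\vee G_j(x)$. Then, for $t=0,\ldots,n-1$ and for one $j$ at a time, change
$$x_j:=y^t_j\vee G_j(x)\qquad\text{into}\qquad x_j:=y^{t+1}_j\vee G_j(x).$$
Both before and after the change, the definition of each positive argument $x_l$ of $G_j$ forces $x_l\ge y^t_l$. This includes the case $l=j$. Hence $G_j(x)\ge y_j^{t+1}\ge y_j^t$, the two right-hand sides agree, and the change is an (eq) step. In the end, $x_j:=y_j\vee G_j(x)$ for all $j$.

*Stage 2.* Add atoms $d_j:=x_j\wedge{\sim}y_j$ and a list
$$u_{n+1}:=0,\qquad u_k:=d_k\vee u_{k+1}\quad(k=n,\ldots,1).$$
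Put $u=u_1$. No other $u_k$ will be mentioned outside the list.

Neighbouring entries of the list can be swapped. Given $u_k:=d\vee u_{k+1}$ and $u_{k+1}:=d'\vee u_{k+2}$, add $u':=d\vee u_{k+2}$, change the definition of $u_k$ to $d'\vee u'$ by (eq), and delete $u_{k+1}$.

Consider each $j$ in turn. Move to the front the entries $d_l$ for the at most four positive arguments $x_l$ of $G_j$. Boundedly many definitions now imply $d_l\le u$, and hence $x_l\le y_l\vee u$, for these $l$. By monotonicity and distributivity,
$$G_j(x)\le G_j(y)\vee u=y_j\vee u .$$
This does not use the definition of $x_j$. So an (eq) step changes that definition to
$$x_j:=y_j\vee(u\wedge G_j(x)).\tag{2}$$

*Stage 3.* Let the current definition of $u$ be $d_j\vee u_2$. Definition (2) and the definition of $d_j$ imply $d_j\le u$: if $y_j\neq0$ then $d_j=0$, and otherwise $d_j=x_j\le u$. By (eq), we may therefore write
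$$u:=(u\wedge d_j)\vee u_2 .$$
Now (loop) gives $u:=u_2$. Give $u$ the definition of $u_2$ by (eq), and delete $u_2$. The list has become shorter by one entry.

After $n$ rounds we have $u:=0$, and (eq) reduces (2) to $x_j:=y_j$. Delete $u$ and the atoms $d_j$, $\hat\imath$, and $\bar\imath$, which are no longer needed.

*Stage 4.* By move (c), turn each $x_j$ into a guess with an assertion of $x_j\leftrightarrow y_j$. Add the remaining gates of $\mathrm{Stab}_{\mathbb P}$. By Lemma 4.8, assert its output and delete all other assertions.

Stages 1–3 take $O(n^2)$ steps, and the remaining parts take polynomially many. □

*Proof of Theorem 4.6.* Soundness was noted above, and every equivalent pair has a certificate. So item 1 follows from item 2.

Given a certificate, let $\Phi$ and $\Psi$ be the two sides of (1). Derive $\mathrm{Test}(\mathrm{Stab}_{\mathbb P})$ by Lemma 4.10. Add the gates of $\varphi$, and add the atoms $h'$ as copies of its outputs. By move (c), turn these atoms into guesses. Add the remaining gates of $\Phi$, and use Lemma 4.8 to combine the assertions into one. This gives $\mathrm{Test}(\Phi)$. Symmetrically, $\mathbb Q$ derives $\mathrm{Test}(\Psi)$.

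The two test modules have the same guesses. By Lemma 4.8 and the proof of (1), each derives the module that contains and asserts both $\Phi$ and $\Psi$. Reversing the derivation from $\mathbb Q$ proves item 2. Item 3 is proved in Appendix A. □

### 4.4 Comparison with earlier approaches

Polynomial translations that remove positive recursion are well known; see Janhunen (2006). Their correctness is established by an argument about the entire program. What Lemma 4.10 adds is that such a translation factors into steps of constant size. The only step that distinguishes stable models from supported models is (loop), which is the tautology rule of Brass and Dix (1997). The exchange of $h$ for $h'$ by means of a function and its inverse follows the idea of reversible computation (Bennett 1973).

## 5 More on composition: positive recursion between modules

Modular equivalence is the appropriate notion when a module will be used only in joins. A library module that may be placed on a positive cycle calls for a finer one.

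**Definition 5.1.** Modules with the same interface are *contextually equivalent*, $\mathbb P\equiv_c\mathbb Q$, if $\mathbb P\oplus\mathbb C\equiv_m\mathbb Q\oplus\mathbb C$ for every SMODELS module $\mathbb C$ for which both compositions are defined.

### 5.1 A fully abstract semantics

While a least model is being computed, a module receives an increasing sequence of input sets. This suggests restricting responses to chains, in analogy to trace models of nondeterministic dataflow networks (Jonsson 1994). Since $\equiv_m$ preserves the number of models, our traces must be counted.

**Definition 5.2.** A *trace* over $(I,O)$ is a monotone map $\tau$ from a nonempty chain of subsets of $I$ to $2^O$. A response $f:2^D\to2^O$ *extends* $\tau$ if $D$ is the largest member of the chain and $f$ agrees with $\tau$ on the chain. Let $[f]$ be the rational vector, indexed by traces, with entry $1$ at the traces that $f$ extends and $0$ elsewhere. The *trace count* of a module is
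$$[\mathbb P]=\sum_{M\in\mathrm{SM}(\mathbb P)}[f_M].$$

A trace is determined by the position in the chain, if any, at which each visible atom first appears. So an interface with $w$ atoms has at most $(w+2)^w$ traces.

To compose trace counts, let $\tau$ be a trace over the interface $(I,O)$ of $\mathbb P_1\oplus\mathbb P_2$. Let its chain be $X_1\subset\cdots\subset X_r$ and its values $Y_1,\ldots,Y_r$. Put $Y_0=\emptyset$ and $n=|O|$. A *run* $\rho$ of $\tau$ consists of sequences
$$Y_{j-1}=Z_{j,0}\subseteq Z_{j,1}\subseteq\cdots\subseteq Z_{j,n}=Z_{j,n+1}=Y_j\qquad(1\le j\le r)$$
such that, for $i=1,2$, the assignment
$$\rho_i:\ (X_j\cup Z_{j,t})\cap I_i\ \longmapsto\ Z_{j,t+1}\cap O_i\qquad(1\le j\le r,\ 0\le t\le n)$$
is single-valued. Then $\rho_i$ is a trace over $(I_i,O_i)$. Define a bilinear product by
$$(p*q)(\tau)=\sum_{\rho\text{ a run of }\tau}p(\rho_1)\,q(\rho_2).$$

**Theorem 5.3** (Compositionality and full abstraction). *For SMODELS modules, $[\mathbb P_1\oplus\mathbb P_2]=[\mathbb P_1]*[\mathbb P_2]$ whenever the composition is defined. Modules with the same interface satisfy $\mathbb P\equiv_c\mathbb Q$ if and only if $[\mathbb P]=[\mathbb Q]$.*

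*Proof.* For $M_i\in\mathrm{SM}(\mathbb P_i)$, we show that
$$[f_{M_1}]*[f_{M_2}]=\begin{cases}[f_{M_1\cup M_2}]&\text{if }M_1,M_2\text{ are compatible and their union is stable,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

Suppose that $f_{M_1}$ and $f_{M_2}$ extend $\rho_1$ and $\rho_2$ for a run $\rho$ of $\tau$. Both models then agree with $X_r\cup Y_r$ on their visible atoms, so they are compatible. In the notation of Lemma 4.2, we have $Z_{j,t+1}=\Gamma_{X_j}(Z_{j,t})$, so there is at most one such run. By induction on $j$, the $j$th sequence starts below $g(X_j)$ and ends in a fixpoint, whence $Y_j=g(X_j)$. Thus the union is stable and its response extends $\tau$.

Conversely, suppose that the models are compatible, their union is stable, and its response extends $\tau$. Iterating $\Gamma_{X_j}$ from $Y_{j-1}$ gives an increasing sequence that reaches $Y_j$ within $n$ rounds. These sequences form a run of the required kind. This proves (3), and summation gives the first claim.

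Traces with a one-element chain count the stable models with a given visible part. Hence $[\mathbb P]=[\mathbb Q]$ implies $\mathbb P\equiv_c\mathbb Q$.

For the other direction, take a trace $\tau:X_j\mapsto Y_j$ over the interface $(I,O)$ of $\mathbb P$. Let $\mathbb C$ have inputs $O$, outputs $I$, and the rules $x\leftarrow Y_{j-1}$ for $1\le j\le r$ and $x\in X_j$. Consider $M\in\mathrm{SM}(\mathbb P)$ with visible part $X_r\cup Y_r$. If $Y_j\subseteq f_M(X_j)$ for all $j$, then $\mathbb P\oplus\mathbb C$ derives $X_1,Y_1,X_2,\ldots$ in turn, and $M$ remains stable. If the inclusion fails for some $j$, then $j<r$, and $X_j\cup f_M(X_j)$ is closed under $\Gamma_\emptyset$. In that case $M$ does not remain stable.

So $\mathbb P\oplus\mathbb C$ has exactly $\sum_{\tau'}[\mathbb P](\tau')$ stable models with this visible part, where $\tau'$ ranges over the traces pointwise above $\tau$ with the same chain and last value. These sums determine $[\mathbb P]$ by downward induction on $\tau$. □

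Hiding acts linearly on trace counts, by adding the entries of traces with the same projection. Therefore $\equiv_c$ is a congruence for composition and hiding. It is strictly coarser than $\equiv_r$.

**Example 5.4.** Consider two modules with inputs $a,b,s$, output $z$, and hidden atoms $h,h'$. Both contain $h:={\sim}h'\wedge{\sim}s$ and $h':={\sim}h\wedge{\sim}s$. They define $z$ by
$$z:=(h\wedge a)\vee(h'\wedge b)\qquad\text{and}\qquad z:=(h\wedge a\wedge b)\vee(h'\wedge(a\vee b)),$$
respectively. For an input containing $s$, each has one stable model, with $z$ false. For any other input each has two. The responses are $a$ and $b$ in the first module, and $a\wedge b$ and $a\vee b$ in the second. On any chain of input sets, one of $a,b$ implies the other, so the two pairs of responses coincide there. The modules are thus contextually equivalent. We call this replacement **(sort)**. ■

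### 5.2 Incompleteness of bounded replacements

One might expect the completeness theorem to carry over to $\equiv_c$ once (input) is dropped and a few laws like (sort) are added. It does not, even if replacements of unlimited size are allowed and only their width is bounded.

**Theorem 5.5** (Incompleteness). *For every $k\ge1$ there are flat modules $\mathbb P_k\equiv_c\mathbb Q_k$, of size polynomial in $k$ and with $6k+9$ visible atoms, with the following property. Every derivation between them by replacements of contextually equivalent SMODELS modules uses a replacement $(\mathbb S,\mathbb S')$ of width greater than $k$ with $\mathbb S\not\equiv_r\mathbb S'$. In particular, no finite set of contextually valid replacements is complete for $\equiv_c$ on flat modules.*

*Proof.* The idea is to encode triples in responses so that a context can inspect any two coordinates but never all three.

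Let $m=k+2$, $\Omega=\{1,\ldots,m\}^k$, and $n=m^k$. The inputs are $s_r$ and $c_{r,t}$, and the outputs are $o_{r,j}$, for $r\in\mathbb Z_3$, $1\le t\le m$, and $1\le j\le k$. For $\xi=(\xi_0,\xi_1,\xi_2)\in\Omega^3$, let $f_\xi:2^I\to2^O$ be the response computed by the rules
$$o_{r,j}\leftarrow s_r,s_{r-1}.\qquad\qquad o_{r,j}\leftarrow s_r,c_{r,1},\ldots,c_{r,\xi_r(j)}.\tag{4}$$

Call the atoms $o_{r,j}$ the *$r$-outputs*, and say that $X\subseteq I$ *exposes* $r$ if $s_r\in X$ and $s_{r-1}\notin X$. The $r$-outputs in $f_\xi(X)$ depend on $\xi$ only through $\xi_r$, and only if $X$ exposes $r$. Let $L_r$ be the chain of the sets $\{s_r,c_{r,1},\ldots,c_{r,t}\}$ for $0\le t\le m$. The restriction of $f_\xi$ to $L_r$ determines $\xi_r$.

By a *marginal* of $\lambda:\Omega^3\to\mathbf Q$ we mean one of the three functions obtained by summing out a coordinate.

*Claim 1: $\sum_\xi\lambda(\xi)[f_\xi]=0$ if and only if all marginals of $\lambda$ vanish.*

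No chain contains sets exposing all three indices. Indeed, if the smallest of three such sets exposes $r$, then all three contain $s_r$, and so none exposes $r+1$. Hence every entry of $[f_\xi]$ depends on at most two coordinates of $\xi$, which gives the "if" part.

For the converse, consider the chain consisting of $L_r$, then the unions of the largest member of $L_r$ with the members of $L_{r-1}$, and finally $I$. The restriction of $f_\xi$ to this chain determines, and is determined by, $(\xi_r,\xi_{r-1})$. So the values of each marginal occur as entries of the sum.

*Claim 2: If every trace extended by a response $g$ is extended by some $f_\eta$, then $g=f_\xi$ for some $\xi$.*

The domain of $g$ must be $2^I$. For each $r$, the response $g$ agrees with some $f_\eta$ on $L_r\cup\{I\}$; let $\xi_r=\eta_r$. Now fix $X$ and $r$. If $X$ does not expose $r$, the chain $\{X,I\}$ shows that $g(X)$ has the same $r$-outputs as $f_\xi(X)$. Otherwise, let $X_0$ be the largest member of $L_r$ contained in $X$. Every $f_\eta$ has the same $r$-outputs at $X_0$ as at $X$. The chain $\{X_0,X,I\}$ shows that the same is true of $g$, and at $X_0$ its $r$-outputs are those of $f_\xi$. This proves the claim.

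Identify $\Omega$ with $\mathbb Z_n$ through base-$m$ notation. Letting $i\in\mathbb Z_n$ and $b\in\{0,1\}$ vary, put
$$A=\{(i,\,i+b,\,b)\},\qquad B=\{(i,\,i+b,\,1-b)\}.$$
These are disjoint sets of $2n$ triples whose indicator functions have equal marginals. Such pairs are familiar from the theory of three-way contingency tables (Diaconis and Sturmfels 1998).

*Claim 3: If $\lambda$ is supported on $A\cup B$ and its marginals vanish, then it is a multiple of $1_A-1_B$.*

Put $\alpha_i=\lambda(i,i,0)$. Summing out the last and the middle coordinate gives $\lambda(i,i,1)=\lambda(i,i+1,0)=-\alpha_i$ and $\lambda(i,i+1,1)=\alpha_i$. Summing out the first coordinate gives $\alpha_{i+1}=\alpha_i$, as required.

Let $\mathbb P_k$ assert that all inputs are true, guess $i$ and $b$ in a unique encoding, and compute the digits of $\xi=(i,i+b,b)$ by gates. It contains the rules (4), where the second rule is included for every possible digit and guarded by the gate for that digit. After flattening, $\mathbb P_k$ has polynomial size, and its responses are the $f_\xi$ with $\xi\in A$, once each. Define $\mathbb Q_k$ likewise from $B$. By Claim 1 and Theorem 5.3, $\mathbb P_k\equiv_c\mathbb Q_k$.

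Consider any module contextually equivalent to these. By Claims 2 and 1, its responses form a multiset of triples with the marginals of $A$. The marginals force all the triples into $A\cup B$. Since multiplicities are nonnegative integers, Claim 3 shows that the multiset is $A$ or $B$.

Thus every derivation contains a step from a module $\mathrm{hide}(\mathbb S\oplus\mathbb C)$ with responses $A$ to a module $\mathrm{hide}(\mathbb S'\oplus\mathbb C)$ with responses $B$. Here $[\mathbb S]=[\mathbb S']$, and $\mathbb S\not\equiv_r\mathbb S'$ because the responses change.

Choose $N\in\mathrm{SM}(\mathbb C)$ that is part of some stable model of $\mathbb S\oplus\mathbb C$. Let $A_N\subseteq A$ and $B_N\subseteq B$ collect the responses of the stable models whose restriction to $\mathbb C$ is $N$. Let $\Lambda$ be the linear map $p\mapsto p*[f_N]$ followed by hiding. By (3),
$$\sum_{\xi\in A_N}[f_\xi]=\Lambda[\mathbb S]=\Lambda[\mathbb S']=\sum_{\xi\in B_N}[f_\xi].$$
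Since $A_N\neq\emptyset$, Claims 1 and 3 give $A_N=A$. By (3) again, the image of $\Lambda$ contains $[f_\xi]$ for every $\xi\in A$. These $2n$ vectors are linearly independent by Claims 1 and 3. If $w$ is the width of the replacement, we conclude that $(w+2)^w\ge2(k+2)^k$, and so $w>k$. □

The bound is optimal up to a constant factor, since one replacement of width $6k+9$ suffices. Note that Theorem 4.6 does connect $\mathbb P_k$ and $\mathbb Q_k$, but only by leaving their contextual equivalence class through (input).

### 5.3 Regaining completeness

We first determine what the calculus derives without (input). The proof is given in Appendix A.

**Theorem 5.6.** *For a sufficiently large constant $c$, two flat modules are connected by* (dead), (eq), *and* (loop) *if and only if they are $\equiv_r$.*

Suppose that the stable models of both modules are determined by their visible parts, as is the case under the *EVA property* used by Oikarinen and Janhunen (2008). Then each value $f_M(X)$ can be read off the trace count on the chain $\{X,M\cap I\}$. So $\equiv_c$ and $\equiv_r$ coincide, and the three rules are complete for contextual equivalence of such flat modules.

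For the general case, note that any responses $f_1,\ldots,f_m$ over $(I,O)$, with domains $2^{D_1},\ldots,2^{D_m}$, are the responses of some flat module. Take hidden guesses $s_1,\ldots,s_m$. Assert that exactly one $s_j$ is true and that the true inputs are then $D_j$. Add the rules $o\leftarrow s_j,X$ for $X\subseteq D_j$ and $o\in f_j(X)$, and flatten.

For modules with the same interface, let $\mathbb P+\mathbb T$ denote a flat module with the responses $\mathrm{Resp}(\mathbb P)+\mathrm{Resp}(\mathbb T)$. It represents a hidden choice between $\mathbb P$ and $\mathbb T$. By Theorem 5.6, it does not matter which such module is taken.

**Theorem 5.7** (Completeness with cancellation). *Modules with the same interface satisfy $\mathbb P\equiv_c\mathbb Q$ if and only if, for some $\mathbb T$, the modules $\mathbb P+\mathbb T$ and $\mathbb Q+\mathbb T$ are connected by* (dead), (eq), (loop), *and* (sort).

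*Proof.* The four rules preserve trace counts, and $[\mathbb P+\mathbb T]=[\mathbb P]+[\mathbb T]$. This gives the "if" part.

For the converse, we use a straightening argument in the spirit of Hibi (1987). Call $(X,o)$ a *prime* of a response $f$ if $X$ is a minimal set with $o\in f(X)$. Call $f$ *linear* if the sets in its primes form a chain.

If $f$ is not linear, choose primes $p=(X,o)$ and $q=(X',o')$ with $X$ and $X'$ incomparable. Let $f_p$ result from $f$ by removing $o$ from the value at $X$. Define $f_q$ similarly, and let $f_{pq}$ result from both removals. These maps are again responses. An *exchange* replaces $f_p+f_q$ by $f_{pq}+f$ in a multiset of responses, or vice versa.

Every exchange is derivable. Realize $f_{pq}$ together with the unaffected responses as above, and let $s_j$ be the guess selecting $f_{pq}$. Add
$$s\leftarrow{\sim}s_j.\qquad a\leftarrow X.\qquad b\leftarrow X'.\qquad o\leftarrow z,X.\qquad o'\leftarrow z,X'.$$
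Flatten this context, compose it with either module of Example 5.4, and hide $a,b,s,z$. The unaffected responses remain, once each. When $s_j$ is true, the alternatives $z=a$, $z=b$, $z=a\wedge b$, and $z=a\vee b$ give $f_q$, $f_p$, $f_{pq}$, and $f$, respectively. This is because $f_{pq}(X\cup X')$ already contains $o$ and $o'$. So (sort) performs the exchange. The longer definition of $z$ is flattened by (dead) and (eq), and Theorem 5.6 connects the two resulting modules to any flat modules with the same responses.

By induction on $\sum_X|f(X)|$, every response is an integer combination of linear responses and of the differences $f_{pq}+f-f_p-f_q$. The trace counts of these differences vanish, since (sort) is sound.

The vectors $[f]$ of linear responses are linearly independent. To see this, take a nontrivial combination. Among its responses with a fixed domain $2^D$ and a fixed value at $D$, choose a pointwise maximal $f$ with nonzero coefficient. A response $g$ of this kind satisfies $g\ge f$ exactly when it does so on the chain formed by $D$ and the sets in the primes of $f$. Summing the entries of the corresponding traces therefore isolates the coefficient of $f$. So the combination is not zero.

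Consequently, $[\mathbb P]=[\mathbb Q]$ implies
$$\mathrm{Resp}(\mathbb Q)-\mathrm{Resp}(\mathbb P)=\sum_j(B_j-A_j)$$
for finitely many exchanges $A_j\to B_j$. Let $\mathbb T$ have the responses $\sum_jA_j$. Performing the exchanges turns $\mathrm{Resp}(\mathbb P)+\sum_jA_j$ into $\mathrm{Resp}(\mathbb P)+\sum_jB_j=\mathrm{Resp}(\mathbb Q)+\sum_jA_j$. □

## 6 Conclusions

We have shown that module replacement is a complete method for ground SMODELS programs, once their rules have been split into flat form. Finitely many replacements generate modular equivalence, and hence visible and weak equivalence. Any transformation with a short EF certificate has a short derivation, however large the strongly connected components are. Derivations can therefore serve as correctness proofs for program optimizers, with each step checked against a fixed table. The theorem does not say how to find short derivations.

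When positive recursion between modules is admitted, trace counts give a compositional and fully abstract semantics. The associated congruence is not generated by replacements of bounded width. For flat modules, the obstruction disappears when stable models are determined by their visible parts, and in general it is removed by (sort) together with cancellation. We claim no polynomial bounds for the derivations of Section 5.3. Such bounds, a small explicit basis for (eq), and the disjunctive case remain open.

## Appendix A Proofs

*Proof of Lemma 4.2.* Let $M$ be stable for the composition, and let $M_i$ be its restriction to the atoms of $\mathbb P_i$. The set $N_i=\mathrm{LM}(R_i^{M_i}\cup(M_i\cap I_i))$ is contained in $M_i$, and $M_i\setminus N_i\subseteq O_i\cup H_i$. No rule of the other module has its head in $O_i\cup H_i$. So removing $M_i\setminus N_i$ from $M$ leaves a model of $R^M\cup(M\cap I)$. Hence $N_i=M_i$, that is, $M_i$ is stable.

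Now take any compatible stable models $M_1,M_2$ and $X\subseteq M\cap I$. Let $L=\mathrm{LM}(R^M\cup X)$, which is contained in $M$, and let
$$L_i=\mathrm{LM}\bigl(R_i^{M_i}\cup((X\cup g(X))\cap I_i)\bigr).$$
Since $L$ satisfies both reducts, $\Gamma_X(L\cap O)\subseteq L\cap O$. Thus $g(X)\subseteq L$, and so $L_1\cup L_2\subseteq L$.

Since $g(X)$ is a fixpoint, each $L_i$ agrees with $X\cup g(X)$ on the visible atoms of $\mathbb P_i$. So $L_1\cup L_2$ is a model of $R^M\cup X$, and it equals $L$. In particular, $L\cap O=g(X)$.

Finally, let $X=M\cap I$. If $L=M$, then $g(X)=M\cap O$. Conversely, this equality gives $L_i=M_i$, and hence $L=M$. □

*Proof of Lemma 4.8.* Add one gate for each extension variable and for each distinct compound subformula of the derivation. Variables that are neither atoms of the module nor extension variables are represented by constant gates.

Assert the lines in order by move (b). A defining equivalence, an extension line, or a hypothesis follows from boundedly many definitions. An inferred line follows from the assertions of its premises and the gates for the connectives displayed in the schematic rule, of which there are boundedly many.

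After the last line, add the required assertion of $\beta$. Delete the assertions of the lines in reverse order, so that the premises of each line are still present when it is deleted. Finally, delete the added gates. □

*Proof of Lemma 4.9.* Add the gates $y^{n+1}$. The implications $y_j^t\to y_j^{t+1}$ follow by induction on $t$, since each $G_j$ is monotone.

Introduce gates $q^t_{j,k}$ expressing that at least $k$ of $y^t_1,\ldots,y^t_j$ hold. They are defined by $q^t_{j,0}=1$, $q^t_{0,k+1}=0$, and
$$q^t_{j,k+1}=q^t_{j-1,k+1}\vee(q^t_{j-1,k}\wedge y^t_j).$$
Induction on $j$ proves three statements: $\neg q^t_{j,k}$ for $k>j$; the implication $q^t_{j,k}\to q^{t+1}_{j,k}$; and the implication $q^t_{j,k}\to q^{t+1}_{j,k+1}$ under the assumption that $y^t$ and $y^{t+1}$ differ in one of their first $j$ entries.

Moreover, $y^t=y^{t+1}$ implies $y^{t+1}=y^{t+2}$. Induction on $t$ now yields $(y^t=y^{t+1})\vee q^{t+1}_{n,t+1}$. For $t=n$, the second alternative has been refuted. All the inductions have polynomially many instances, each with a proof of polynomial size. □

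*Proof of Theorem 4.6, item 3.* Each step changes the size of a module by at most a constant. We show that each step has a certificate of polynomial size. We use two facts that have short EF proofs:

(F1) $y^n=G(y^n)$, by Lemma 4.9;

(F2) $G(z)\le z$ implies $y^n\le z$, by induction on the iterates.

For an (eq) step from $\mathbb P$ to $\mathbb P'$, the bijection is the identity. Let $y$ and $y'$ be the last iterates in the two stability circuits, and assume $\mathrm{Stab}_{\mathbb P}$, that is, $x=y$. We represent valuations by pairs as in Lemma 4.3, with the same inputs in both components. The claim that a pair solves $\mathbb P$ exactly when it solves $\mathbb P'$ reduces to an instance of a tautology of constant size.

By (F1), $(x,x)$ solves $\mathbb P$, and hence $\mathbb P'$. So $y'\le x$ by (F2). By (F1), $(y',x)$ then solves $\mathbb P'$, and hence $\mathbb P$. So $x=y\le y'$ by (F2). This proves $\mathrm{Stab}_{\mathbb P'}$, and the other direction is symmetric.

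For (loop), the iterates of the two modules coincide by induction. Indeed, if the deleted rule has head $x_j$, its body at stage $t$ implies $y^t_j$, and thus $y_j^{t+1}$. For (input), both stability circuits imply $b\leftrightarrow\neg i$, and under this condition their iterates coincide. For (dead), the iterates of the old atoms coincide, and the one additional round changes nothing by (F1). The new stability condition is therefore the old one together with the equivalence defining the new atom. That definition supplies $\varphi$.

Finally, compose the circuits $\varphi$ of the steps in forward order and the circuits $\psi$ in backward order. Apply the proofs of the individual steps to the successive values of the forward circuit. This shows that a stable model is mapped to a stable model and is recovered by the backward circuit. Together with the symmetric argument, we obtain (1) in polynomial size. □

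*Proof of Theorem 5.6.* The three rules preserve responses. For the converse, we first show that the calculus can rewrite three-valued terms.

A *network* is an acyclic collection of hidden atoms, called *nodes*. Each node is defined as $0$, $1$, ${\sim}b$, $b\wedge b'$, or $b\vee b'$, where $b$ and $b'$ are nodes or other atoms, called *leaves*. Each node unfolds into a term over the leaves. We write $a:\approx t$ if $a:=b$ for a leaf or node $b$ that unfolds into $t$. The atom $a$ may itself be a leaf.

*Claim. Suppose that a network is used only by a family of definitions $a:\approx t_a$. Then each $t_a$ can be changed into any term denoting the same three-valued function, and the resulting terms can be represented by any network.*

Two nodes with the same definition can be merged: redirect the uses of one to the other, one at a time by (eq), and then delete it. So all networks for the same family of terms are connected through the one with a single node for each distinct non-leaf subterm.

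By the theorem of Baker (1977), a finite algebra with finitely many operations, two of which form a lattice, has a finite equational basis. Fix such a basis for $(\{0,\frac12,1\},\wedge,\vee,{\sim},0,1)$. By the completeness of equational logic, it suffices to replace one occurrence of an instance of $l$ by the corresponding instance of $r$, where $l=r$ or $r=l$ is in the basis.

Choose a network in which the path to this occurrence is unshared, and in which all occurrences of a variable of $l$ are represented by the same atom. Add nodes for the instance of $r$, using those same atoms. Redirect the one use of the occurrence by (eq). This step involves only the user and the nodes for the operations in $l$ and $r$, so it is bounded. Deleting unused nodes proves the Claim.

Now let $\mathbb P$ be flat, with non-input atoms $x_1,\ldots,x_n$. By moves (a)–(c), add hidden guesses $g_j$ with assertions of $g_j\leftrightarrow x_j$. By (eq), replace each literal ${\sim}x_l$ in the original rules by ${\sim}g_l$. Express the definitions as $x_j:\approx t_j$. No $x_l$ occurs under ${\sim}$ in these terms.

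We eliminate the $x_j$ from the terms one by one, following Bekić (1984). By distributivity, $t_j$ denotes the same function as $p\vee(q\wedge x_j)$, where $p=t_j[0/x_j]$ and $q=t_j[1/x_j]$. The Claim and (eq) turn the definition of $x_j$ into the two corresponding rules over the roots of $p$ and $q$. Then (loop) gives $x_j:\approx p$. Redirect all uses of $x_j$ in the other terms to the root of $p$, and delete unused nodes. Neither operation changes the least solution of the system $x=t$.

In the end, the terms $t_j$ mention only the inputs and $g$, and they express this least solution. Given an interpretation $M$ of $\mathbb P$ and $X\subseteq M\cap I$, let $g$ encode $M\setminus I$. Give the inputs the value $1$ on $X$, the value $\frac12$ on $(M\cap I)\setminus X$, and $0$ elsewhere. The tests "$=1$" and "$>0$" commute with $\wedge$ and $\vee$, and therefore with fixpoint iteration. Hence
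$$t_j=1\iff x_j\in\mathrm{LM}(R^M\cup X),\qquad t_j>0\iff x_j\in\mathrm{LM}(R^M\cup(M\cap I)).\tag{5}$$

The truth value of a node is a Boolean function of the truth values of its arguments. So the proof of Lemma 4.8 applies to nodes, and to the atoms $x_j$, just as it does to gates. By (5), the assertions $g_j\leftrightarrow x_j$ are jointly equivalent to $\mathrm{Stab}_{\mathbb P}(I,g)$. Replace them by an assertion of this circuit, and delete the hidden $x_j$ and all unused nodes. What remains is a test module with hidden guesses $g$, together with definitions $o:\approx t_o$ for $o\in O$.

Suppose that $\mathbb Q\equiv_r\mathbb P$. Treat $\mathbb Q$ in the same way, obtaining guesses $g'$ and terms $t'_o$. Choose a bijection between the stable models that preserves responses, and circuits for it and its inverse. Exactly as in the proof of Theorem 4.6, both modules can be given the guesses $g,g'$ and the same asserted circuit $\Theta(I,g,g')$, which holds precisely for the matched pairs of stable models.

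Let $\theta_0$ be a formula equivalent to $\Theta$, read as a term, and let $\theta={\sim}{\sim}\theta_0$. Add a network for $\theta$, and temporarily assert the root of $\theta_0$ by Lemma 4.8. This forces $\theta=1$, and guesses have only the values $0$ and $1$. So (dead) and (eq) change the output terms of the two modules into
$$t_o[{\sim}{\sim}g/g]\wedge\theta\qquad\text{and}\qquad t'_o[{\sim}{\sim}g'/g']\wedge\theta .$$
Remove the temporary assertion.

These two terms agree under every three-valued valuation. If $\theta=0$, both vanish. If $\theta=1$, the truth values describe two stable models with the same response, and (5) gives equality. The Claim now connects the two modules. □
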